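# The Largest Matroid Inside a Knapsack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The feasible solutions of a 0-1 knapsack need not form a matroid. We determine how many of them must be given up, in the worst case, to obtain one.

In the first part we show that every knapsack with $n$ variables contains a matroid holding at least a fraction $\exp(-(\kappa+o(1))n^{1/3})$ of its solutions. Here $\kappa=2.507\ldots$ is $\pi^{2/3}/2$ times the modulus of the first zero of the Airy function. This constant is best possible.

In the second part we allow a fixed number $d$ of constraints with nonnegative coefficients. The exact order of the exponent becomes $n^{1/2}\log^{3/4}n$ for $d=2$ and $n^{1-1/d}$ for $d\ge3$. For independent profits uniform on $[0,1]$, the same three orders give the worst-case expected loss of the greedy algorithm on the best matroid chosen in advance inside the knapsack.

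KEYWORDS: 0-1 knapsack, matroids, greedy algorithm, entropy, discrepancy.

## 1. INTRODUCTION

A *$d$-knapsack* is a set

$$\mathcal K=\{x\in\{0,1\}^n: Ax\le b\},$$

where $A$ has nonnegative real rows $a^1,\dots,a^d$ and $b\ge0$. For $d=1$ we say *knapsack*. We identify subsets of $[n]=\{1,\dots,n\}$ with their incidence vectors, and a matroid with its family of independent sets.

Amado & Barcia (1992) call a knapsack *greedy solvable* when it is a matroid. They identify a chain of such knapsacks and use them to relax the others. The recognition problem was settled by Cerdeira & Barcia (1995), building on Wolsey (1975). We study the quantitative question behind this work: how far from a matroid can a knapsack be?

From the outside it can be exponentially far.

**Example 1.1:** Take $2k$ items of weight 1, $10k$ items of weight 2, and $b=2k$. Since $\binom{10k}{k-j}\le9^{-j}\binom{10k}{k}$,

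$$|\mathcal K|\le\binom{10k}{k}\sum_i\binom{2k}{i}\sum_{j\ge i/2}9^{-j}\le\frac98\Big(\frac{16}9\Big)^k\binom{10k}{k}.$$

In a matroid $\mathcal M\supset\mathcal K$ the set of all light items is independent, so any $k$ heavy items can be augmented by $k$ light ones. Hence $|\mathcal M|\ge2^k\binom{10k}{k}\ge(9/8)^{k-1}|\mathcal K|$.

From the inside the answer is very different.

**Definition 1.2:** Let $c_1,\dots,c_n$ be independent and uniform on $[0,1]$. Put

$$L_d(n)=\max_{\mathcal K}\min_{\mathcal M}\ \log\frac{|\mathcal K|}{|\mathcal M|},\qquad R_d(n)=\max_{\mathcal K}\min_{\mathcal M}\ \mathbb E\Big[\max_{x\in\mathcal K}cx-\max_{x\in\mathcal M}cx\Big].$$

Here $\mathcal K$ ranges over the $d$-knapsacks with $n$ items and $\mathcal M$ over all matroids contained in $\mathcal K$.

Let $-\omega=-2.3381\ldots$ be the largest zero of the Airy function Ai, and let $\kappa=\omega\pi^{2/3}/2$. Put

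$$\varphi_1(n)=n^{1/3},\qquad\varphi_2(n)=n^{1/2}\log^{3/4}n,\qquad\varphi_d(n)=n^{1-1/d}\quad(d\ge3).$$

**Theorem 1.3:** $L_1(n)=(\kappa+o(1))n^{1/3}$. For a knapsack with rational data, a matroid meeting the upper bound can be built in polynomial time.

**Theorem 1.4:** For every fixed $d\ge2$, $L_d(n)=\Theta(\varphi_d(n))$.

**Theorem 1.5:** For every fixed $d\ge1$, $R_d(n)=\Theta(\varphi_d(n))$.

Running the greedy algorithm on an inner matroid was proposed by Milgrom (2017), and its worst-case ratio was studied by de Vries & Vohra (2019). Knapsacks are approximated by collections of matroids in Gupta, Nagarajan & Ravi (2010) and in arXiv:2612.26992. We know of no earlier estimate of $L_d$ or $R_d$.

The rates have relatives in probability, from which we borrow. The exponent $1/3$ and the Airy function govern random walks pressed against a wall, see Ferrari & Spohn (2005) and Ioffe, Shlosman & Velenik (2015). The rates for $d\ge2$ occur in matching problems for uniform random points, see Karp, Luby & Marchetti-Spaccamela (1984), Shor (1986) and Leighton & Shor (1989). Here the upper bounds must hold for arbitrary weights, and the lower bounds for arbitrary matroids.

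Sections 2 and 3 prove Theorem 1.3, sections 4 and 5 prove Theorem 1.4, and section 6 proves Theorem 1.5.

Logarithms are natural, $n$ is large, and implied constants may depend on $d$. We write $x(S)=\sum_{i\in S}x_i$. Let $h$ be the binary entropy function and $H(p)=\sum_ih(p_i)$.

Given $p\in[0,1]^n$, let $Y$ be a random 0-1 vector with independent coordinates and mean $p$, and let $\mu$ be its law. Put $v_i=p_i(1-p_i)$ and $u_i=\log((1-p_i)/p_i)$. When all $p_i\in(0,1)$,

$$-\log\mu(x)=H(p)+u(x-p).\tag{1}$$

Counting through (1) is the maximum entropy method, see Barvinok & Hartigan (2010). We start from a standard bound.

**Lemma 1.6:** The average $p$ of the points of $\mathcal K$ satisfies $Ap\le b$, $p\in[0,1/2]^n$ and $\log|\mathcal K|\le H(p)$.

**Proof:** The three claims follow from linearity, from closure of $\mathcal K$ under subsets, and from subadditivity of entropy. □

We also use the following facts. For the first three see Edmonds (1970) and Lovász (1983). The last is a case of the Efron–Stein inequality.

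- **(F1)** If $f$ is integer valued, nondecreasing and submodular with $f(\emptyset)=0$, the sets $I$ such that $|J|\le f(J)$ for all $J\subset I$ form a matroid.
- **(F2)** Given a chain of sets in a matroid with rank function $r$, some independent set meets every member $S$ of the chain in $r(S)$ elements.
- **(F3)** If $\delta$ is submodular, $\delta(\emptyset)=0$ and $w=\sum_i\mathbf 1_{S_i}$, then $\sum_{l\ge1}\delta(\{w\ge l\})\le\sum_i\delta(S_i)$.
- **(F4)** If changing one coordinate changes $F$ by at most 1, then $\operatorname{Var}F(Y)\le\sum_ip_i$.

## 2. A LARGE MATROID INSIDE EVERY KNAPSACK

Let $d=1$ and $a_1\ge\dots\ge a_n$. For $p\in[0,1]^n$ put $P_j=p_1+\dots+p_j$ and

$$\mathcal M_p=\{x\in\{0,1\}^n: x_1+\dots+x_j\le\lfloor P_j\rfloor\ \text{ for all }j\}.$$

Nested cardinality constraints define a matroid; the families of Amado & Barcia are given by at most two of them. Summation by parts gives $ax\le ap$ on $\mathcal M_p$. Thus $\mathcal M_p\subset\mathcal K$ whenever $ap\le b$.

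We shall show that $\mathcal M_p$ is large by generating a random member of large entropy.

The number $\omega$ is the least eigenvalue of $-\psi''+y\psi$ on $[0,\infty)$ with $\psi(0)=0$. Fix $B>0$. Let $\psi$ be the first Dirichlet eigenfunction of the same operator on $[0,B]$, with $\int\psi^2=1$. It is smooth, positive on $(0,B)$, and has simple zeros at both ends. Let $\xi$ be a random variable with density $\psi^2$. The eigenvalue is

$$\omega_B=\int\psi'^2+\mathbb E\xi,$$

and $\omega_B\to\omega$ as $B\to\infty$. The error terms in this section depend only on $B$ and $n$.

**Lemma 2.1:** Let $p\in[0,1]$, $v=p(1-p)$, $w\ge\log^2n$ and $|\Delta|\le v/(w\log n)$. Let $f$ be uniform on $[0,1)$ and independent of $\xi$. Put

$$x=\lfloor f+p-\Delta\xi\rfloor,\qquad Q=\Pr(x=1\mid w\xi+f).$$

Then $x\in\{0,1\}$ and:

(a) $\mathbb EQ=p-\Delta\,\mathbb E\xi$.

(b) $\mathbb E(Q-p)^2=O(w^{-2})$.

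(c) If $n^{-2}\le p\le1/2$ and $u=\log((1-p)/p)$, then

$$\mathbb Eh(Q)\ge h(p)-u\Delta\,\mathbb E\xi-\Big(\int\psi'^2+o(1)\Big)\frac v{2w^2}.$$

**Proof:** We have $|\Delta\xi|\le v$, so $p-\Delta\xi\in[0,1]$. This gives $x\in\{0,1\}$ and (a).

Put $y=\xi+f/w$ and $\tau=w^{-0.9}$. Let $\mathcal G$ be the event $\tau\le y\le B-\tau$. Outside $\mathcal G$, $\xi$ lies within $2\tau$ of $0$ or $B$. This last event has probability $O(\tau^3)=O(w^{-2.7})$.

On $\mathcal G$ put $\zeta=1/(w\psi(y))$. Then $\zeta=O(w^{-0.1})$ and $1/w=O(\zeta)$. The conditional density of $f$ given $y$ is proportional to $\psi(y-f/w)^2$. By Taylor's formula it equals

$$1-(2f-1)\psi'(y)\zeta+O(\zeta^2).$$

The function $\chi(f)=\mathbf 1_{\{f\ge1-p\}}-p$ satisfies $\int\chi=0$, $\int(2f-1)\chi=v$ and $\int|\chi|=2v$. Moreover $x=\mathbf 1_{\{f\ge1-p\}}$ unless $f$ is within $B|\Delta|$ of $1-p$. Hence, on $\mathcal G$,

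$$Q-p=-v\zeta\psi'(y)+O(v\zeta^2+|\Delta|)=-v\zeta(\psi'(y)+o(1)).$$

There the density of $y$ is $(1+o(1))\psi(y)^2$, so

$$\mathbb E[(Q-p)^2;\mathcal G]\le\Big(\int\psi'^2+o(1)\Big)\frac{v^2}{w^2}.\tag{2}$$

Together with the bound on the complement of $\mathcal G$, this proves (b).

For (c) write $h(Q)=h(p)+u(Q-p)-D$, where

$$D=Q\log\frac Qp+(1-Q)\log\frac{1-Q}{1-p}.$$

On $\mathcal G$ we have $|Q-p|=o(v)$. So $D=(1+o(1))(Q-p)^2/(2v)$, and (2) applies.

Everywhere we have $D\le2Q\log n+2p$ and $\Pr(x=1\mid\xi)\le2p$. The complement of $\mathcal G$ therefore contributes $O(pw^{-2.7}\log n)=o(v/w^2)$ to $\mathbb ED$. Now (c) follows from (a). □

**Lemma 2.2:** Let $p\in[0,1]^k$ and $w_0,\dots,w_k\ge\log^2n$. Suppose that $\Delta_j=w_j-w_{j-1}$ satisfies $|\Delta_j|\le v_j/(w_{j-1}\log n)$ for all $j$. There is a random process choosing $x_1,\dots,x_k\in\{0,1\}$ in turn such that:

(a) The conditional probability $Q_j$ that $x_j=1$, given the past of the process, has the law of $Q$ in Lemma 2.1 for $(p_j,w_{j-1},\Delta_j)$.

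(b) Almost surely, deleting the first $\lceil Bw_0\rceil+1$ chosen items (all of them, if there are fewer) leaves a member of $\mathcal M_p$.

**Proof:** Take $\theta$ uniform on $[0,1)$ and independent of $\xi$. Put $N_j=\lfloor P_j+\theta-w_j\xi\rfloor$.

The fractional part $f$ of $P_{j-1}+\theta-w_{j-1}\xi$ is uniform and independent of $\xi$, and $N_j-N_{j-1}=\lfloor f+p_j-\Delta_j\xi\rfloor$. Knowing $(\theta,N_{j-1})$ is the same as knowing

$$P_{j-1}+\theta-N_{j-1}=w_{j-1}\xi+f.$$

Let $(\theta,X_j)$ be the Markov chain with the initial law of $(\theta,N_0)$ whose $j$-th transition is the conditional law of $(\theta,N_j)$ given $(\theta,N_{j-1})$. Put $x_j=X_j-X_{j-1}$. By induction $(\theta,X_j)$ has the law of $(\theta,N_j)$, which gives (a).

It also gives $X_j\le P_j+\theta$ and $X_0\ge\theta-Bw_0-1$. So $x_1+\dots+x_j\le P_j+Bw_0+1$, and (b) follows. □

**Proposition 2.3:** Uniformly for $p\in[0,1/2]^n$,

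$$\log|\mathcal M_p|\ge H(p)-(\kappa+o(1))n^{1/3}.$$

**Proof:** Discard the items with $p_i<n^{-2}$, which contribute $o(1)$ to $H(p)$. Put $\eta=1/\log n$. Let class $l\ge0$ consist of the $n_l$ remaining items with $l\eta\le u_i<(l+1)\eta$. There are $O(\log^2n)$ nonempty classes.

Build the nested matroid of each class, in the inherited order. Their direct sum is contained in $\mathcal M_p$, so we may count class by class.

Renumber one class as $1,\dots,k$. Put $V_j=v_1+\dots+v_j$, $V=V_k$ and $W=(V/2\eta)^{1/3}$. Define

$$w_j^2=\log^4n+\min\{W^2,\ \eta V_j,\ \eta(V-V_j)\}.$$

Since $|w_j^2-w_{j-1}^2|\le\eta v_j$, Lemma 2.2 applies. The sequence $w_j$ rises by at most $W$ and then returns to $w_0$. The $u_j$ lie in an interval of length $\eta$. Therefore

$$\sum_ju_j\Delta_j\le\eta W.$$

Comparison with $\int_0^Vdt/(1+\eta t)$ gives

$$\sum_j\frac{v_j}{2w_{j-1}^2}\le\frac V{2W^2}+O(\log^2n)=\eta W+O(\log^2n).$$

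By the chain rule, the entropy of $(x_1,\dots,x_k)$ is at least $\sum_j\mathbb Eh(Q_j)$. The deletion in Lemma 2.2(b) maps at most $(n+1)^{\lceil Bw_0\rceil+1}$ vectors to each image. By Lemma 2.1(c), the logarithm of the size of the matroid of this class is at least

$$\sum_jh(p_j)-(\omega_B+o(1))(V\eta^2/2)^{1/3}-O(\log^3n).$$

Let $\sigma(u)=1/(2\cosh(u/2))$. Then $v_i=\sigma(u_i)^2$, so class $l$ has $V\le n_l\sigma(l\eta)^2$. By Hölder's inequality and $\int_0^\infty\sigma=\pi/2$,

$$\sum_l\Big(\frac{n_l\sigma(l\eta)^2\eta^2}2\Big)^{1/3}\le\Big(\frac n2\Big)^{1/3}\Big(\sum_l\eta\,\sigma(l\eta)\Big)^{2/3}\le\Big(\frac{\pi^{2/3}}2+o(1)\Big)n^{1/3}.$$

Sum over the classes. As $B$ can be taken arbitrarily large, the proposition follows. □

With Lemma 1.6 this proves the upper bound of Theorem 1.3.

To compute a suitable $p$, replace $h$ by its piecewise linear interpolant at the multiples of $1/(2n^2)$. This changes $H$ by $o(1)$. Maximizing the resulting concave function over $\{p\in[0,1/2]^n:ap\le b\}$ is a linear program of polynomial size. Its solution has $H(p)\ge\log|\mathcal K|-o(1)$.

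## 3. A KNAPSACK WITH NO LARGER MATROID

The equality case of Hölder's inequality suggests the following instance:

$$p_i=\sin^2\frac{\pi i}{4(n+1)},\qquad a_i=u_i=2\log\cot\frac{\pi i}{4(n+1)},\qquad b=ap.$$

Like any knapsack with positive real weights, it can also be described with positive integers.

We use the variational characterization of $\omega$. After scaling, it says that for $\alpha,\beta>0$ and a compactly supported Lipschitz function $F$ with $F(0)=0$,

$$\alpha\int_0^\infty F'^2+\beta\int_0^\infty yF^2\ge\omega(\alpha\beta^2)^{1/3}\int_0^\infty F^2.\tag{3}$$

**Proposition 3.1:** Every matroid $\mathcal M$ contained in this knapsack satisfies $\log(|\mathcal K|/|\mathcal M|)\ge(\kappa-o(1))n^{1/3}$.

**Proof:** We have $\sum v_iu_i^2=\Theta(n)$ and $\sum v_iu_i^3=O(n)$. By the Berry–Esseen theorem, for a large constant $C$, the event $-C\le u(Y-p)\le0$ has probability $\Omega(n^{-1/2})$. So (1) gives

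$$\log|\mathcal K|\ge H(p)-O(\log n).\tag{4}$$

Put $\gamma_j=u_j-u_{j+1}$, with $u_{n+1}=0$. Let $r_j$ be the rank of $[j]$ in $\mathcal M$, with $r_0=0$. By (F2), $\sum\gamma_jr_j\le b$.

For $x\in\mathcal M$ the numbers $S_j(x)=r_j-x([j])$ are nonnegative, and $u(x-p)\le-\sum\gamma_jS_j(x)$. By (1),

$$|\mathcal M|\le e^{H(p)}\,\mathbb E\prod_{j=1}^ne^{-\gamma_jS_j(Y)}\mathbf 1_{\{S_j(Y)\ge0\}}.\tag{5}$$

Consider finitely supported functions on $\mathbb Z$, with the $\ell^2$ norm. Let $D_j$ be multiplication by $e^{-\gamma_js}\mathbf 1_{\{s\ge0\}}$, and let

$$T_jf(s)=(1-p_j)f(s-r_j+r_{j-1})+p_jf(s-r_j+r_{j-1}+1).$$

Both operators are contractions. With $\nabla f(s)=f(s+1)-f(s)$ we have, whatever the ranks are,

$$\|T_jf\|^2=\|f\|^2-v_j\|\nabla f\|^2.$$

The expectation in (5) is the sum of the at most $n+1$ nonzero values of $D_nT_n\cdots D_1T_1\mathbf 1_{\{0\}}$. So it is at most $\sqrt{n+1}\prod_{j<n}\|T_{j+1}D_j\|$.

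Fix $\varepsilon>0$ and let $\varepsilon n\le j<n$. Write $v=v_{j+1}$ and $\gamma=\gamma_j$. Then $v$ is bounded away from zero and $\gamma\sqrt v=(1+o(1))\pi/(2n)$. Hence

$$\lambda:=\omega(4v\gamma^2)^{1/3}=(2\kappa+o(1))n^{-2/3}.$$

Suppose that $f=D_jg$ has norm 1. Put $I=v\|\nabla f\|^2$ and $J=2\gamma\sum_ssf(s)^2$. Then $\|g\|^2\ge1+J$, so

$$\frac{\|T_{j+1}D_jg\|^2}{\|g\|^2}\le\frac{1-I}{1+J}\le\frac1{1+I+J}.$$

Let $F$ be the linear interpolant of the values $F(s+1)=f(s)$, so that $F(0)=0$. Direct integration gives $\int F'^2=I/v$ and $\int F^2=1-I/(6v)$. Convexity of the square gives $\int yF^2\le\sum_s(s+1)f(s)^2$. By (3),

$$I+J+2\gamma\ge\lambda\Big(1-\frac I{6v}\Big).$$

Since $\gamma=o(\lambda)$ and $\lambda=o(v)$, we get $I+J\ge(1-o(1))\lambda$. Thus $\|T_{j+1}D_j\|\le\exp(-(\kappa-o(1))n^{-2/3})$.

Multiplying these bounds in (5) gives

$$\log|\mathcal M|\le H(p)-(1-\varepsilon)(\kappa-o(1))n^{1/3}.$$

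Compare with (4) and let $\varepsilon\to0$. □

The proof of Theorem 1.3 is complete.

## 4. MATROIDS INSIDE MULTIDIMENSIONAL KNAPSACKS

Let $d\ge2$. The items no longer have a common order. We shall group similar items into cells, give each cell a quota, and let nearby cells trade part of their quotas.

The case $d=2$ needs two lemmas. The first is a discrete use of the convex potentials of optimal transport, see Brenier (1991).

**Lemma 4.1:** Any $N^2$ points of $[0,1]^2$ can be labelled $\alpha(y)$, $y\in[N]^2$, so that the sum of $\|\alpha(y)-\alpha(y')\|_\infty$ over the edges $yy'$ of the grid is $O(N)$.

**Proof:** Choose the labelling that maximizes $\sum_y\langle y,\alpha(y)\rangle$. By duality for the assignment problem, there is a convex function $F(y)=\max_z(\langle y,\alpha(z)\rangle-\beta_z)$ on $\mathbb R^2$ having $\alpha(y)$ as a subgradient at each $y\in[N]^2$. Put

$$D_e(y)=F(y+e)+F(y-e)-2F(y)\ge0.$$

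Let $y'=y+e'$ be a neighbour of $y$, and let $e''$ be a signed unit coordinate vector. The subgradient inequalities give

$$F(y+e'+e'')\ge F(y)+\langle\alpha(y),e'\rangle+\langle\alpha(y'),e''\rangle,$$
$$F(y-e'-e'')\ge F(y)-\langle\alpha(y),e'+e''\rangle.$$

Adding them, $\langle\alpha(y')-\alpha(y),e''\rangle\le D_{e'+e''}(y)$.

It remains to bound $\sum_yD_e(y)$ for each nonzero integer vector $e$ with $\|e\|_1\le2$. The grid splits into $O(N)$ progressions of step $e$. On each of them the sum telescopes and is at most 4. □

For $S\subset[N]^2$ let $\partial S$ be the set of edges of $\mathbb Z^2$ with exactly one end in $S$. Define a norm by

$$\|z\|_*=\max_{\emptyset\ne S\subset[N]^2}\frac{|z(S)|}{|\partial S|}.$$

We use the following Gaussian counterpart of the Leighton–Shor theorem, proved by Ding & Wirth (2023). *Let $\Gamma_y$, $y\in\mathbb Z^2$, be independent standard Gaussians. The expected maximum of $\Gamma(S)/|\partial S|$ over the connected sets $S\subset[-n,n]^2\cap\mathbb Z^2$ containing the origin is $O(\log^{3/4}n)$.*

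**Lemma 4.2:** Let $N\le n$. Let $C_y$, $y\in[N]^2$, be disjoint sets of items with $p(C_y)\le4\log n$, and put $z_y=Y(C_y)-p(C_y)$. Then $\mathbb E\|z\|_*=O(\log^{5/4}n)$.

**Proof:** Both $\Gamma(S)$ and $|\partial S|$ add over connected components. So $\|\Gamma\|_*$ is at most the largest of $2N^2$ translated and signed copies of the quoted maximum. Each copy is a 1-Lipschitz function of $\Gamma$, because $|S|\le|\partial S|^2$. Gaussian concentration gives

$$\mathbb E\|\Gamma\|_*=O(\log^{3/4}n+\log^{1/2}n).$$

By Gaussian symmetrization, $\mathbb E\|z\|_*\le\sqrt{2\pi}\,\mathbb E\|(\sqrt{Y(C_y)}\,\Gamma_y)_y\|_*$. Put $Y^*=\max_yY(C_y)$. Given $Y$, raising all variances to $Y^*$ can only increase the expected norm, by Jensen's inequality. Finally,

$$\mathbb EY^*\le\log\sum_y\mathbb Ee^{Y(C_y)}=O(\log n).\qquad\square$$

**Proposition 4.3:** Let $d\ge2$ and let $k\ge0$ be an integer with $2^k\le n$. Let $E$ be a set of at most $n$ items with nonnegative weights, and let $p\in[0,2^{-k}]^E$. There are a set $E'\subset E$ and a matroid $\mathcal M$ on $E'$ such that:

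(a) $p(E\setminus E')=O(2^{-k/2}\varphi_d(n)+\log^2n)$.

(b) $Ax\le Ap$ for every $x\in\mathcal M$.

(c) $\Pr(Y\cap E'\in\mathcal M)\ge1/2$.

**Proof:** It suffices to prove the following, with $\Delta$ a sufficiently large constant multiple of the bound in (a).

> $(*)$ If all weights lie in $[0,1]$, there is a matroid $\mathcal M$ on $E$ with $\Pr(Y\in\mathcal M)\ge1/2$ and $a^jx\le a^jp+\Delta$ for all $x\in\mathcal M$ and all $j$.

Indeed, for each $j$, mark the items of $E$ in decreasing order of $a^j$ until their $p$-mass reaches $\Delta$ or none is left. Let $E'$ consist of the items never marked. Then (a) holds, and there is nothing more to prove if $E'$ is empty.

Otherwise let $\theta_j$ be the last weight marked for row $j$. The weights of that row on $E'$ are at most $\theta_j$, while the marked items contribute at least $\Delta\theta_j$ to $a^jp$. Apply $(*)$ on $E'$, dividing row $j$ by $\theta_j$ when $\theta_j>0$. This gives (b) and (c).

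*The cells.* To prove $(*)$, add dummy items with $p_i=0$ and zero weights until their total number is a power of two $n'\in[n,2n)$. They are deleted at the end. Put $P=n'2^{-k}$.

Halve the set of items repeatedly at the median of $a^1,a^2,\dots,a^d,a^1,\dots$, as in Bentley (1975). A node of depth $t$ in the resulting tree has $p$-mass at most $P2^{-t}$.

Let $\operatorname{osc}_j(C)$ be the difference between the largest and smallest values of $a^j$ on $C$. A round of splits along $a^j$ does not increase the total oscillation of $a^j$. Any other round at most doubles it. Hence

$$\sum_{C\text{ of depth }t}\operatorname{osc}_j(C)\le2\cdot2^{t(1-1/d)}.\tag{6}$$

We stop at a depth chosen below and call the leaves *cells*. A set of cells is identified with its union. Let $\alpha_C^j$ be the largest value of $a^j$ on the cell $C$.

*The matroid.* Given an ordering of the cells, let $q_C\ge0$ be the successive differences of the rounded-down partial sums of the $p(C)$. Then $|q(S)-p(S)|<1$ for every interval $S$ of cells.

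We shall choose an integer valued submodular function $g$ on sets of cells, with $g(\emptyset)=0$, such that every $S$ is a disjoint union of at most $g(S)$ intervals. Put

$$\mathcal M=\{x:\ x(S)\le q(S)+g(S)\ \text{ for every set }S\text{ of cells}\}.$$

This is a matroid, by (F1) applied to $f(J)=\min\{q(S)+g(S):S\supset J\}$.

Every $x\in\mathcal M$ satisfies $x(S)\le p(S)+2g(S)$. Integrate this over the sets $S_\theta=\{C:\alpha_C^j>\theta\}$ to get

$$a^jx\le a^jp+\sum_Cp(C)\operatorname{osc}_j(C)+2\int_0^1g(S_\theta)\,d\theta.\tag{7}$$

*The case $d=2$.* Let $N\ge1$ be the least power of two with $P/N^2\le4\log n$. Then $N\le\max\{1,\sqrt{P/\log n}\}$. Stop when there are $N^2$ cells.

Place the cells on $[N]^2$ by applying Lemma 4.1 to the points $(\alpha_C^1,\alpha_C^2)$. Order them along the path that traverses the rows in alternate directions. Every $S$ is then a disjoint union of at most $|\partial S|$ intervals. With $z$ as in Lemma 4.2, put

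$$g(S)=(\lceil2\,\mathbb E\|z\|_*\rceil+1)\,|\partial S|.$$

Since $Y(S)-q(S)\le(\|z\|_*+1)|\partial S|$, Markov's inequality gives $\Pr(Y\in\mathcal M)\ge1/2$.

Exactly $4N$ edges leave the grid, so Lemma 4.1 gives $\int_0^1|\partial S_\theta|\,d\theta=O(N)$. By (6) and Lemma 4.2, the last two terms of (7) are

$$O(N\log^{5/4}n)=O(\sqrt P\log^{3/4}n+\log^2n).$$

*The case $d\ge3$.* Stop at depth $\log_2P$ and order the cells from left to right. Say that $S$ *splits* a node if it contains some but not all of its cells. We take

$$g(S)=c_0\mathbf 1_{\{S\ne\emptyset\}}+\sum_{C\text{ split by }S}c_C,$$

with positive integers $c_0$ and $c_C$. This function is submodular. The maximal nodes inside $S$ are intervals. There are at most $g(S)$ of them, since those other than the root have distinct split parents.

Define the $c_C$ from the leaves upwards. Put $z(S)=Y(S)-q(S)$ and

$$G_C=\max_{S\subset C}\Big[z(S)-\sum_{D\subset C,\ D\text{ split by }S}c_D\Big]\ge0.$$

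If $C$ has children $C'$ and $C''$, set $c_C=\lceil\mathbb E(G_{C'}+G_{C''})\rceil+1$. Distinguishing whether or not $S$ splits $C$, we see that

$$G_C\le|z(C)|+(G_{C'}+G_{C''}-c_C)_+.$$

By (F4), both $z(C)$ and $G_{C'}+G_{C''}$ have variance at most $p(C)$. Also $|\mathbb Ez(C)|<1$. Therefore $\mathbb EG_C\le2\sqrt{p(C)}+1$, and this holds for leaves too. It follows that $c_C=O(\sqrt{P2^{-t}})$ at depth $t$.

Set $c_0=\lceil2\,\mathbb EG_{\rm root}\rceil+1=O(\sqrt P)$. With probability at least $1/2$ we have $G_{\rm root}\le c_0$, and then $Y\in\mathcal M$.

By (6), and because $d\ge3$, the last two terms of (7) are

$$O\Big(\sum_{t\le\log_2P}\sqrt{P2^{-t}}\;2^{t(1-1/d)}\Big)=O(P^{1-1/d}).$$

This proves $(*)$ in both cases. □

**Corollary 4.4:** For fixed $d\ge2$, $L_d(n)=O(\varphi_d(n))$.

**Proof:** Take $p$ from Lemma 1.6. For $1\le k\le\log_2n$ let $E_k=\{i:2^{-k-1}<p_i\le2^{-k}\}$. The other items contribute $O(\log n)$ to $H(p)$.

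Apply Proposition 4.3 to each $E_k$, obtaining $E_k'$ and $\mathcal M_k$. By (b), the direct sum of the $\mathcal M_k$ is contained in $\mathcal K$.

On $E_k'$, the variable $-\log\mu(Y)$ has variance at most $(k+1)^2n2^{-k}$. By (c) and Chebyshev's inequality,

$$\log|\mathcal M_k|\ge\sum_{i\in E_k'}h(p_i)-2(k+1)\sqrt{n2^{-k}}-\log4.$$

On $E_k$ we have $h(p_i)\le(k+2)p_i$, so (a) bounds the entropy of the items in $E_k\setminus E_k'$. Since $\sum_kk2^{-k/2}$ converges,

$$\sum_k\log|\mathcal M_k|\ge H(p)-O(\varphi_d(n)+\log^4n).\qquad\square$$

## 5. LOWER BOUNDS FOR MULTIDIMENSIONAL KNAPSACKS

Adding items that do not fit changes neither quantity in Definition 1.2. So we may assume $n=m^d$ with $m$ even. Take as items the points $y$ of $E=[m]^d$, with weights

$$a_y^j=1+y_j/m.\tag{8}$$

Let $\mathcal M$ be any matroid on $E$, with rank function $r$. Let $X$ be a random member of $\mathcal M$, with mean $q$. Suppose that

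$$\max_{x\in\mathcal M}a^jx-a^jq\le\Lambda\qquad(j=1,\dots,d).\tag{9}$$

For $S\subset\mathbb Z^d$ put $\delta(S)=r(S\cap E)-q(S\cap E)$. This function is nonnegative and submodular. By (F2), condition (9) says that

$$\delta(E)+\frac1m\sum_{s=1}^m\delta(\{y:y_j\ge s\})\le\Lambda.\tag{10}$$

We first extend this bound from half-spaces to all *up-sets*, that is, sets closed upwards in the coordinatewise order.

**Lemma 5.1:** For every up-set $U\subset\mathbb Z^d$, the average of $\delta(U+t)$ over $t\in\{0,\dots,m-1\}^d$ is at most $2^{d+1}\Lambda$.

**Proof:** We show by induction that the average is at most $(2^{k+1}-1)\Lambda$ when membership in $U$ depends only on the first $k$ coordinates. For $k=0$ this follows from $\delta(E)\le\Lambda$.

For $k\ge1$, let $U_s$ consist of the points that belong to $U$ once their $k$-th coordinate is replaced by $s$. These up-sets increase with $s$ and depend only on the first $k-1$ coordinates. Fix all coordinates of $t$ except $t_k$. Define on $E$

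$$w(y)=y_k+\#\{s:\ -m<s\le m,\ y\in U_s+t\}.$$

This function does not depend on $t_k$, and $y\in U+t$ if and only if $w(y)\ge m+1+t_k$. By (F3) and $\delta\ge0$,

$$\sum_{t_k=0}^{m-1}\delta(U+t)\le\sum_{s=1}^m\delta(\{y:y_k\ge s\})+\sum_{-m<s\le m}\delta(U_s+t).$$

Divide by $m$ and average over the other coordinates of $t$. By (10) and induction the result is at most $\Lambda+2(2^k-1)\Lambda$. □

For $d=2$ we need the up-right matching bound of Shor (1986), in the dual form given by Hall's theorem. *For $k$ independent uniform points of the unit square with independent uniform signs, the expected maximum over up-sets of the sum of the signs in the set is $\Omega(\sqrt k\log^{3/4}k)$.*

Let $\varepsilon_y$, $y\in\mathbb Z^d$, be independent uniform signs.

**Lemma 5.2:** The expected maximum of $\varepsilon(U)$ over the up-sets $U$ of $[W]^2$ is $\Omega(W\log^{3/4}W)$.

**Proof:** Put $\tau=\lceil2\sqrt{\log W}\rceil$, $N=\lfloor W/\tau\rfloor$ and $k=\lfloor N^2\tau^2/10\rfloor$. Cut the unit square into $N^2$ equal cells and throw $k$ signed points.

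The probability that some cell receives more than $\tau^2$ points is at most $N^2(e/10)^{\tau^2}\le W^{-2}$. This event contributes at most 1 to Shor's expectation.

An up-set meets at most $2N$ cells without containing them, at most one on each diagonal. So, outside that event, restricting to up-sets made of whole cells loses at most $2N\tau^2=O(W\sqrt{\log W})$.

Now complete every cell to $\tau^2$ signs by adding independent ones. By Jensen's inequality this does not decrease the expected maximum. Finally, identify the cells with the $\tau\times\tau$ blocks of the upper right $N\tau\times N\tau$ corner of $[W]^2$. □

**Proposition 5.3:** Fix $d\ge1$ and $\rho>0$, and assume (9). Suppose that $X$ can be coupled with a vector $Y$, having independent coordinates and mean $p\in[\rho,1-\rho]^E$, so that

$$\sum_i\Pr(X_i\ne Y_i)\le\sqrt{n\Lambda}.\tag{11}$$

Then $\Lambda=\Omega(\varphi_d(n))$, with a constant depending only on $d$ and $\rho$.

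**Proof:** Let $Z\subset[m/2]^d$. Let $\mathcal U$ be a nonempty family of up-sets of $\mathbb Z^d$ that agree outside $Z$. Put $G=\mathbb E\max_{U\in\mathcal U}\varepsilon(U\cap Z)$. We claim that

$$G=O\big(\Lambda+|Z|\sqrt{\Lambda/n}\big).\tag{12}$$

For $t\in\{0,\dots,m/2-1\}^d$ define the convex function

$$\Psi_t(z)=\max_{U\in\mathcal U}\big[z((U\cap Z)+t)-\delta(U+t)\big],\qquad z\in\mathbb R^E.$$

Since $X\in\mathcal M$, we have $(X-q)(S)\le\delta(S)$ for every $S\subset E$. Hence $\Psi_t(X-q)\le-(X-q)(S_t)$, where $S_t=((U\setminus Z)+t)\cap E$ does not depend on $U$. So $\mathbb E\Psi_t(X-q)\le0$.

As $|p_i-q_i|\le\Pr(X_i\ne Y_i)$, it follows that

$$\mathbb E\Psi_t(Y-p)\le2\sum_{i\in Z+t}\Pr(X_i\ne Y_i).$$

By (11), the average of the right side over $t$ is $O(|Z|\sqrt{\Lambda/n})$.

A vector with the law of $Y$ can be generated by first drawing $\varepsilon$ and then giving coordinate $i$ the mean $p_i+\rho\varepsilon_i$. Jensen's inequality yields

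$$\mathbb E\Psi_t(Y-p)\ge\mathbb E\Psi_t(\rho\varepsilon)\ge\rho G-\mathbb E\,\delta(U_t^*+t).$$

Here $U_t^*\in\mathcal U$ maximizes $\varepsilon((U\cap Z)+t)$, with ties broken by a fixed order. The law of $U_t^*$ does not depend on $t$. By Lemma 5.1 and $\delta\ge0$, the average of $\mathbb E\,\delta(U_t^*+t)$ over our shifts is at most $2^{2d+1}\Lambda$. This proves (12).

It remains to choose $Z$ and $\mathcal U$.

*For $d=1$*, take $Z=[W]$ with $W=\lfloor n^{2/3}\rfloor$, and the two up-sets $\{y>0\}$ and $\{y>W\}$. Then $G=\Omega(n^{1/3})$. So (12) reads $n^{1/3}=O(\Lambda+n^{1/6}\sqrt\Lambda)$.

*For $d=2$*, put $W=\lfloor m^{1/4}\rfloor$, $J=\lfloor m/(2W)\rfloor$ and $\ell(y)=\lceil y_1/W\rceil+\lceil y_2/W\rceil$. Let $Z$ consist of the $J$ blocks of side $W$ in $[JW]^2$ on which $\ell=J+1$. A member of $\mathcal U$ is the set $\{\ell>J+1\}$ together with an arbitrary up-set of each block. By Lemma 5.2, (12) reads $m\log^{3/4}m=O(\Lambda+m^{1/4}\sqrt\Lambda)$.

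*For $d\ge3$*, let $Z$ be a largest level set $\{\sum_jy_j=s\}$ of $[m/2]^d$, so that $|Z|=\Omega(m^{d-1})$. A member of $\mathcal U$ is the set $\{\sum_jy_j>s\}$ together with any subset of $Z$. Then $G=|Z|/2$. So (12) forces $\Lambda=\Omega(|Z|)$ or $\Lambda=\Omega(n)$.

In each case $\Lambda=\Omega(\varphi_d(n))$. □

**Corollary 5.4:** For fixed $d\ge2$, $L_d(n)=\Omega(\varphi_d(n))$.

**Proof:** Use the weights (8). Put $u=\sum_ja^j$, $p_i=1/(1+e^{u_i})$, $\beta=2\sqrt{dn}$ and $b_j=a^jp+\beta$.

By Chebyshev's inequality, with probability at least $3/4$ we have $|a^j(Y-p)|\le\beta$ for all $j$. So (1) gives $\log|\mathcal K|\ge H(p)-d\beta-1$.

Let $X$ be uniform on a matroid $\mathcal M\subset\mathcal K$, with mean $q$. Let $D$ be the relative entropy of its law with respect to $\mu$. By (1),

$$\Lambda:=D+\sum_j(b_j-a^jq)=H(p)-\log|\mathcal M|+d\beta\le\log\frac{|\mathcal K|}{|\mathcal M|}+O(\sqrt n).$$

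All terms defining $\Lambda$ are nonnegative, so (9) holds. Since $\mu$ is a product measure, the inequality of Marton (1986) provides a coupling with $\sum_i\Pr(X_i\ne Y_i)\le\sqrt{nD/2}$. So (11) holds too.

Now apply Proposition 5.3 and note that $\sqrt n=o(\varphi_d(n))$. □

Corollaries 4.4 and 5.4 prove Theorem 1.4.

## 6. THE GREEDY ALGORITHM WITH RANDOM PROFITS

Let the profits $c_i$ be independent and uniform on $[0,1]$.

**Proposition 6.1:** For fixed $d\ge1$, $R_d(n)=O(\varphi_d(n))$.

**Proof:** Let $p$ be the mean of the optimal solution over $\mathcal K$, so that $Ap\le b$. Among events of probability $p_i$, the event $c_i>1-p_i$ collects the most profit from item $i$. With $Y_i=\mathbf 1_{\{c_i>1-p_i\}}$ we thus have

$$\mathbb E\max_{x\in\mathcal K}cx\le\mathbb E\,cY=\sum_i(p_i-p_i^2/2).$$

For $d=1$, use $\mathcal M_p$. Run the process of Lemma 2.2 with $B=1$ and all $w_j=n^{1/3}$, started independently of $c$. Realize its $j$-th choice as $x_j=\mathbf 1_{\{c_j>1-Q_j\}}$. By Lemma 2.1(a) and (b),

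$$\mathbb E\,c_jx_j=\mathbb E(Q_j-Q_j^2/2)=p_j-p_j^2/2-O(n^{-2/3}).$$

Deleting $O(n^{1/3})$ items from $x$ gives a member of $\mathcal M_p$. The total expected loss is $O(n^{1/3})$.

For $d\ge2$, use Proposition 4.3 with $k=0$. Restricting $Y$ to $E'$ loses $O(\varphi_d(n))$ in expectation. The nullity $|Y\cap E'|-r(Y\cap E')$ vanishes with probability at least $1/2$, and has variance at most $n$ by (F4). So its mean is at most $\sqrt{2n}$. Passing to a maximal independent subset of $Y\cap E'$ loses no more than that in expectation. □

**Proposition 6.2:** For fixed $d\ge1$, $R_d(n)=\Omega(\varphi_d(n))$.

**Proof:** Use the weights (8). Put $\theta=\frac1{4d}\sum_ja^j$, whose entries lie in $[1/4,1/2]$. Let $p_i=1-\theta_i$, $b=Ap$ and $Y_i=\mathbf 1_{\{c_i>\theta_i\}}$. For any random $X\in\mathcal K$,

$$\mathbb E(cY-cX)=\sum_i\mathbb E\big[|c_i-\theta_i|;\,X_i\ne Y_i\big]+\frac1{4d}\sum_j(b_j-\mathbb E\,a^jX).\tag{13}$$

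The $i$-th term of the first sum is at least $\Pr(X_i\ne Y_i)^2/4$.

Let $X$ be optimal over a matroid $\mathcal M\subset\mathcal K$, and put $\Lambda=4d\,\mathbb E(cY-cX)$. Then (13) gives (9) and, by the Cauchy–Schwarz inequality, (11). By Proposition 5.3, $\mathbb E(cY-cX)=\Omega(\varphi_d(n))$.

It remains to find a random $X'\in\mathcal K$ with $\mathbb E(cY-cX')=o(\varphi_d(n))$. Put $T=\max_j|a^jY-b_j|$, so that $\mathbb ET=O(\sqrt n)$. All weights lie in $[1,2]$. Hence removing at most $T+1$ items makes $Y$ feasible, which suffices for $d\ge2$.

For $d=1$ we use Hoeffding's inequality. Outside an event of probability $\exp(-n^{\Omega(1)})$, we have $T\le n^{0.6}$, and each of the intervals $(0,n^{-1/3}]$ and $[-n^{-1/3},0)$ contains $c_i-\theta_i$ for at least $n^{2/3}/2$ items.

Removing or adding at most $T+1$ such items then turns $Y$ into a feasible $X'$ with slack less than 2. On the exceptional event take $X'=0$. By (13), $\mathbb E(cY-cX')=O(n^{1/6})$. □

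This proves Theorem 1.5.

## 7. CONCLUSIONS

Every matroidal relaxation of a knapsack may be exponentially larger than the knapsack. In contrast, for a fixed number of constraints, some matroid inside the knapsack is smaller by only a subexponential factor. We found the exact order of the logarithm of that factor for every fixed $d$, and its leading constant for $d=1$. The lower bounds also show that $\exp(\Omega(\varphi_d(n)))$ inner matroids may be needed to cover even a fixed positive fraction of the solutions.

The leading constants for $d\ge2$, and those of $R_d$, remain open. Also, our matroids are described by many cardinality constraints. We have not determined what happens when the inner matroid must itself be given by a single knapsack inequality.

## REFERENCES

Amado L.; Barcia P. (1992), *Greedy solvable knapsacks: identification and relaxations*, Working Paper 182, New University of Lisbon.

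*Approximation regret for combinatorial bandits via feasible linearizations* (2026), arXiv:2612.26992.

Barvinok A.; Hartigan J. (2010), *Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes*, Adv. Appl. Math. 45, 252-289.

Bentley J. (1975), *Multidimensional binary search trees used for associative searching*, Comm. ACM 18, 509-517.

Brenier Y. (1991), *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. 44, 375-417.

Cerdeira J. O.; Barcia P. (1995), *When is a 0-1 knapsack a matroid?*, Portugaliae Mathematica 52, Fasc. 4.

de Vries S.; Vohra R. (2019), *Matroidal approximations of independence systems*, arXiv:1906.06217.

Ding J.; Wirth M. (2023), *Correlation length of the two-dimensional random field Ising model via greedy lattice animal*, Duke Math. J. 172, 1781-1811.

Edmonds J. (1970), *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, 69-87.

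Ferrari P.; Spohn H. (2005), *Constrained Brownian motion: fluctuations away from circular and parabolic barriers*, Ann. Probab. 33, 1302-1325.

Gupta A.; Nagarajan V.; Ravi R. (2010), *Robust and MaxMin optimization under matroid and knapsack uncertainty sets*, arXiv:1012.4962.

Ioffe D.; Shlosman S.; Velenik Y. (2015), *An invariance principle to Ferrari–Spohn diffusions*, Comm. Math. Phys. 336, 905-932.

Karp R.; Luby M.; Marchetti-Spaccamela A. (1984), *A probabilistic analysis of multidimensional bin packing problems*, Proc. 16th ACM STOC, 289-298.

Leighton T.; Shor P. (1989), *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica 9, 161-187.

Lovász L. (1983), *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 235-257.

Marton K. (1986), *A simple proof of the blowing-up lemma*, IEEE Trans. Inform. Theory 32, 445-446.

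Milgrom P. (2017), *Discovering Prices*, Columbia University Press, New York.

Shor P. (1986), *The average-case analysis of some on-line algorithms for bin packing*, Combinatorica 6, 179-200.

Wolsey L. (1975), *Faces for a linear inequality in 0-1 variables*, Math. Programming 8, 165-178.
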